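# A SHORT PROOF OF TODD'S THEOREM ON BOUNDS IN ANSTREICHER'S ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Todd proved that, in Anstreicher's projective algorithm for fractional linear programming, duality gives a lower bound at least as good as any obtained from the hemispherical relaxation. We give a short, self-contained proof by showing more: the best hemispherical bound is already a spherical bound.

## 1. Introduction

Anstreicher's monotonic version [1] of Karmarkar's algorithm [3] addresses the problem

$$\text{(FLP)}\qquad \min\{c^Tx/d^Tx:\ Ax=0,\ e^Tx=n,\ x\ge 0\},$$

where $e=(1,\dots,1)^T\in\mathbb R^n$. Throughout this note we assume only that

1) $Ae=0$; and
2) $d^Te>0$.

Both conditions hold in the setting of Todd [4], where $e$ is feasible and the denominator is positive at every feasible point. Write $v=c^Te/d^Te$ for the objective value at $e$.

Lower bounds for (FLP) come from the classical parametric approach to fractional programming (see Dinkelbach [2]). One minimizes $(c-zd)^Tx$ in a relaxed problem and looks for a value of $z$ at which the minimum is zero. Three relaxations are of interest. With $R=\sqrt{n(n-1)}$, define the ball and the half-ball

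$$B=\{x:\ Ax=0,\ e^Tx=n,\ \|x-e\|\le R\},\qquad H=\{x\in B:\ (c-vd)^Tx\le 0\}.$$

We call the inequality $(c-vd)^Tx\le0$ the *cut*. The spherical and hemispherical bounds are, respectively, the zeros of

$$\theta_1(z)=\min_{x\in B}\,(c-zd)^Tx\qquad\text{and}\qquad \theta_1^v(z)=\min_{x\in H}\,(c-zd)^Tx .$$

The duality bounds, which go back to Todd and Burrell [5], are the zeros of

$$\theta_2(z)=\min\{(c_q-zd_q)^Tx:\ e^Tx=n,\ x\ge0\}=\min_j\ ne_j^T(c_q-zd_q).$$

Here $e_j$ is the $j$th unit vector, and $c_q$, $d_q$ are the images of $c$, $d$ under the orthogonal projection $P_A$ onto the null space of $A$. Since $d^Tx$ may vanish or be negative on $B$, and $d_q$ may have negative entries, these functions need not be decreasing. Their zeros need not exist or be unique.

Anstreicher observed that duality bounds dominate spherical ones. The main theorem of Todd [4] is that they also dominate hemispherical ones. Todd's proof, the only earlier one we know, draws two facts from Anstreicher's work: a closed form for the minimizers over $B$ and $H$, and a monotonicity property of $\theta_1^v$. After reformulating both problems, it sets aside the easy situation in which the given zero of $\theta_1^v$ is also a zero of $\theta_1$. It then examines the linear pieces of $\theta_2$, with separate constructions according to whether $\theta_2$ has a zero.

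Our observation is that, at the *largest* zero of $\theta_1^v$, the easy situation always occurs. The closed forms, the reformulation, the monotonicity property and the examination of $\theta_2$ can therefore all be omitted. In their place we use continuity and the familiar fact that a slack constraint can be dropped from a convex program.

Our description of Anstreicher's work follows [4], which is based on a 1985 manuscript. The observation above does not appear in [4]; we have not checked it against the full text of the journal article [1].

## 2. The Results

Both theorems hold under assumptions 1) and 2). The first is Anstreicher's comparison. We prove it for completeness, relying, as Todd does, on the fact that the vertices of the simplex are at distance $R$ from $e$. The last sentence of the second is Todd's main theorem [4, Theorem 2].

**Theorem 1.** *We have $\theta_1\le\theta_2$ everywhere, and for each zero $\bar z_1$ of $\theta_1$ there is a zero $\bar z_2\ge\bar z_1$ of $\theta_2$.*

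**Theorem 2.** *If $\theta_1^v$ has a zero, then it has a largest one, and this is also a zero of $\theta_1$. Consequently, for each zero $\bar z_1^v$ of $\theta_1^v$ there is a zero $\bar z_2\ge\bar z_1^v$ of $\theta_2$.*

We begin with a property shared by the three functions. Let $\theta$ be any one of them. It is a minimum of affine functions of $z$ with bounded slopes, so it is continuous. Taking $x=e$, and recalling that $P_Ae=e$, gives $\theta(z)\le(v-z)\,d^Te$. Thus the set $\{z:\theta(z)\ge0\}$ is closed and bounded above by $v$. If it is nonempty, it has a largest element, at which $\theta$ vanishes by continuity. In other words,

$$\text{if }\theta(z)\ge0,\text{ then some }w\in[z,v]\text{ has }\theta(w)=0\text{ and }\theta(t)<0\text{ for all }t>w. \tag{1}$$

**Proof of Theorem 1.** For each $j$, the point $x=nP_Ae_j$ lies in $B$. Indeed $Ax=0$, while $P_Ae=e$ gives $e^Tx=n$ and

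$$\|x-e\|=\|P_A(ne_j-e)\|\le\|ne_j-e\|=R.$$

Therefore $\theta_1(z)\le(c-zd)^Tx=ne_j^T(c_q-zd_q)$ for every $j$, which says that $\theta_1(z)\le\theta_2(z)$. In particular $\theta_2(\bar z_1)\ge0$, and (1) supplies $\bar z_2$. ∎

**Proof of Theorem 2.** By (1), $\theta_1^v$ has a largest zero $w\le v$ and is negative to the right of it. We show that $\theta_1(w)=0$; Theorem 1 then gives $\bar z_2\ge w\ge\bar z_1^v$.

If $w=v$, this is immediate, since the cut removes only points where the objective is positive. Otherwise take any $t$ with $w<t<v$, and let $x\in H$ attain $\theta_1^v(t)$. The affine function $\ell(s)=(c-sd)^Tx$ satisfies

$$\ell(w)\ \ge\ \theta_1^v(w)\ =\ 0\ >\ \theta_1^v(t)\ =\ \ell(t).$$

So $\ell$ is decreasing and $\ell(v)<0$; that is, the cut is slack at $x$. Hence $x$ minimizes $(c-td)^Tx$ over all of $B$, because a short step from $x$ toward a better point of $B$ would stay in $H$ and lower the objective. Thus $\theta_1(t)=\theta_1^v(t)$. Letting $t\downarrow w$ gives $\theta_1(w)=\theta_1^v(w)=0$. ∎

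**Remark.** Since $\theta_1\le\theta_1^v$, Theorem 2 and (1) show that either these two functions have the same largest zero, or neither has a zero. Their other zeros can differ, so the choice of $w$ in the proof matters.

For example, take $n=3$, $A=0$, $c=(1,1,4)^T$ and $d=(1,3,8)^T$, so that $v=1/2$. Minimizing over the ball gives

$$\theta_1(z)=6-12z-\sqrt{(6-12z)^2+12z^2},$$

whose only zero is $0$. On $H$, the cut and $\theta_1(0)=0$ give $d^Tx\ge2c^Tx\ge0$, with equality throughout at $(2,2,-1)^T\in H$. Hence $\theta_1^v(z)=0$ for every $z\le0$.

## References

[1] K.M. Anstreicher, "A monotonic projective algorithm for fractional linear programming," *Algorithmica* 1 (1986) 483–498.

[2] W. Dinkelbach, "On nonlinear fractional programming," *Management Science* 13 (1967) 492–498.

[3] N. Karmarkar, "A new polynomial-time algorithm for linear programming," *Combinatorica* 4 (1984) 373–395.

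[4] M.J. Todd, "On bounds in Anstreicher's monotonic projective algorithm," Technical Report No. 682, School of Operations Research and Industrial Engineering, Cornell University (Ithaca, New York, January 1986), https://hdl.handle.net/1813/8566.

[5] M.J. Todd and B.P. Burrell, "An extension of Karmarkar's algorithm for linear programming using dual variables," *Algorithmica* 1 (1986) 409–424.
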